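\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\SEP}{\mathcal{SEP}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tp}{\mathrm{top}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\linspan}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\init}{in}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

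\title{The set of separable states has no finite representation by semidefinite cones and smaller separable cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\Sep(n,m)$ denote the separable states on $\CC^n\otimes\CC^m$, where $n\ge m\ge2$ and $n+m>5$. Fawzi proved that this set has no semidefinite representation. We determine what happens if, besides semidefinite constraints, one may impose finitely many separability constraints in other dimensions $N\ge M$. A representation then exists if and only if $M\ge m$ and either $N\ge n$ or $N+M\ge n+2m-1$. The answer is unchanged if one may also use arbitrary closed convex semialgebraic cones of dimension less than $n^2m^2$, and this bound on the dimension is optimal. Fawzi's theorem is the case $M=1$.
\end{abstract}

\section{Introduction}

A bipartite quantum state is \emph{separable} if it is a mixture of product states. The unnormalized separable states on $\CC^n\otimes\CC^m$ form the closed convex cone
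\[
\SEP(n,m)=\conv\left\{xx^\dagger\otimes yy^\dagger : x\in\CC^n,\ y\in\CC^m\right\},
\]
which has real dimension $n^2m^2$. We write $\Sep(n,m)$ for its elements of trace one. Note that $\SEP(N,1)$ is the cone of $N\times N$ positive semidefinite matrices. This paper is about the convex constraints that are needed to describe $\Sep(n,m)$ exactly.

\paragraph{Conic representations} Let $\cK$ be a collection of closed convex cones. A convex set $C$ is \emph{representable over $\cK$} if
\begin{equation}\label{eq:lift}
C=\pi\bigl((K_1\times\dots\times K_J)\cap L\bigr)
\end{equation}
for an affine map $\pi$, an affine subspace $L$ and finitely many cones $K_j\in\cK$, with repetitions allowed. Such a description is also called a \emph{lift} of $C$ \cite{GPT}. A \emph{semidefinite representation} is a representation over the cones $\SEP(N,1)$, $N\ge1$.

\paragraph{Semidefinite representations} For $n+m\le5$, the partial transpose test gives a semidefinite representation of $\Sep(n,m)$ \cite{Wor,HHH}. Fawzi \cite{Faw} proved that there is none when $n,m\ge2$ and $n+m>5$. His proof builds on Scheiderer's disproof \cite{Sch} of the conjecture of Helton and Nie that all convex semialgebraic sets have such representations. Semidefinite representations have since been excluded for copositive cones \cite{BKT,Nis} and for fully separable Toeplitz states of several qubits \cite{QZ}. There are also lower bounds on the size of semidefinite programs that approximate $\Sep(n,n)$ \cite{HNW,GHR}. These statements concern semidefinite constraints only. They leave open, for instance, whether every $\Sep(n,m)$ becomes representable once the single cone $\SEP(3,3)$ is added.

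\paragraph{Other cones} Obstructions to representations over other cones were found by Saunderson \cite{Sau}, following work of Fawzi \cite{FawSOC} and Averkov \cite{Ave} on semidefinite cones of bounded size. They require a bound on the length of chains of faces in each factor, so they do not apply when semidefinite cones of all sizes are allowed. As for relations between different separable cones, Cariello \cite{Car} reduces separability in dimension $n\times m$ to that of special states in dimension $(n+m)\times(n+m)$. Netzer \cite{Net} shows that separability cannot be tested by compressing one party to subspaces of a fixed dimension.

\paragraph{Contributions} Call a set \emph{tame} if it is definable in the structure $\RR_{\mathrm{an},\exp}$ (see Section~\ref{sec:tame}). All semialgebraic sets are tame, and so are the exponential, power and quantum relative entropy cones. We prove the following classification.

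\begin{theorem}\label{thm:main}
Let $n\ge m\ge2$ and $n+m>5$. Let $\cK$ be a collection of cones, each of which is either a separable cone $\SEP(N,M)$ with $N\ge M\ge1$, or a tame closed convex cone of dimension less than $n^2m^2$. Then $\Sep(n,m)$ is representable over $\cK$ if and only if $\cK$ contains a cone $\SEP(N,M)$, $N\ge M$, with
\begin{equation}\label{eq:cond}
M\ge m\qquad\text{and}\qquad\bigl(N\ge n\ \text{ or }\ N+M\ge n+2m-1\bigr).
\end{equation}
In that case $m+1$ copies of this cone suffice.
\end{theorem}

\begin{remark}
We list some consequences. In each of them semidefinite constraints of any size may be used freely.
\begin{itemize}
\item Fawzi's theorem says that the cones $\SEP(N,1)$, $N\ge1$, do not represent $\Sep(n,m)$. By Theorem~\ref{thm:main}, neither do the cones $\SEP(N,m-1)$, however large $N$ is.
\item The set $\Sep(n,m)$ cannot be assembled from tame cones of dimension less than $n^2m^2$. The bound is optimal, since $\SEP(n,m)$ has dimension $n^2m^2$. In particular, the Helton--Nie conjecture cannot be repaired by admitting finitely many further tame cones.
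\item No two of the cones $\SEP(n,m)$ with $n\ge m\ge2$ and $n+m>5$ represent each other. The two smallest, $\SEP(4,2)$ and $\SEP(3,3)$, are incomparable.
\item The second alternative in \eqref{eq:cond} shows that $N$ and $M$ can both be smaller than $n$. For $n\ge4$, the cone $\SEP(N,N)$ represents $\Sep(n,2)$ exactly when $n\le 2N-3$. Thus $\SEP(4,4)$ represents $\Sep(5,2)$ but not $\Sep(6,2)$.
\end{itemize}
We do not know whether the tameness assumption can be removed.
\end{remark}

\paragraph{Main technical result} The obstruction is a statement about polynomials. Put $X=\CC^{n-1}$ and $Y=\CC^{m-1}$, and regard $T=X\oplus Y$ as a real Euclidean space. Let $\cB$ be the space of real polynomials on $T$ of degree at most two in $x\in X$ and at most two in $y\in Y$. Let $\cH\subset\cB$ consist of the polynomials
\begin{equation}\label{eq:herm}
p(x,y)=(\hat x\otimes\hat y)^\dagger A(\hat x\otimes\hat y),\qquad \hat x=(1,x),\quad\hat y=(1,y),
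\end{equation}
with $A$ Hermitian, and let $\cP$ be the cone of nonnegative elements of $\cH$.

Given a real subspace $W\subset T$, we say that a polynomial $q$ is a \emph{sum of squares along $W$} if
\begin{equation}\label{eq:along}
q(s+v)=h(v)^\T G(s)h(v)\qquad(s\in W^\perp,\ v\in W),
\end{equation}
where $h$ is a vector of real polynomials and $G$ is a symmetric matrix of real polynomials with $G(s)\succeq0$ for every $s$. For $W=T$ this is the usual notion of a sum of squares. The cones in the next theorem need not be convex.

\begin{theorem}\label{thm:tech}
Let $n\ge m\ge2$ and $n+m>5$. Let $C_1,\dots,C_r\subset\cB$ be closed cones of nonnegative polynomials with $\cP\subset C_1+\dots+C_r$. Then some $C_i$ has both of the following properties.
\begin{enumerate}
\item[(a)] It contains $|\ell(x)|^2|\ell'(y)|^2$ for all $(\ell,\ell')$ in a nonempty open set of pairs of complex affine functions on $X$ and $Y$.
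\item[(b)] If all its elements are sums of squares along a subspace $W$, then $\codim W\ge2m-2$.
\end{enumerate}
\end{theorem}

\paragraph{Overview of proof} The sufficiency of \eqref{eq:cond} is an explicit construction. Necessity takes three steps.
\begin{itemize}
\item A lift decomposes every $p\in\cP$ into nonnegative functions, one for each factor \cite{GPT}. As in \cite{Sch,Faw}, we rescale around a generic point, where these functions are smooth. We keep track of each factor separately, and obtain cones $C_i$ as in Theorem~\ref{thm:tech}. A factor of small dimension gives a cone of small dimension. A factor $\SEP(N,M)$ gives cones of sums of squares along two subspaces, one for each party.
\item Theorem~\ref{thm:tech} singles out one of these cones. Its proof uses a polynomial $p$ such that every polynomial between $0$ and $p$ has the same leading part as $p$, up to a scalar. Stretching two coordinates makes this part dominate.
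\item Property (a) excludes the factors of small dimension, and property (b) gives $M\ge m$. Counting the polynomials $h$ needed in \eqref{eq:along} then gives the threshold $n+2m-1$.
\end{itemize}

\paragraph{Organization} Section~\ref{sec:prelim} contains background. Section~\ref{sec:lifts} passes from a lift to the cones $C_i$. Theorems~\ref{thm:tech} and~\ref{thm:main} are proved in Sections~\ref{sec:prooftech} and~\ref{sec:proofmain}. A computation for $\Sep(4,2)$ is deferred to Appendix~\ref{sec:42}.

\section{Preliminaries}\label{sec:prelim}

All dimensions and codimensions of subspaces are taken over $\RR$. In particular $\dim T=2(n+m-2)$. We write $\partial_u$ for the derivative in the direction $u$.

\subsection{Hermitian and real polynomials}

With the convention $x_0=y_0=1$, the monomials $x_i\bar x_jy_k\bar y_l$ in \eqref{eq:herm} are distinct, so $\dim\cH=n^2m^2$. By homogeneity and continuity, $p$ is nonnegative if and only if $\Tr[A\rho]\ge0$ for all $\rho\in\Sep(n,m)$. The form \eqref{eq:herm} is preserved by complex affine substitutions in $x$ and in $y$, including substitutions that change the number of variables. In particular, $\cP$ is invariant under translations and dilations of $T$.

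The products $|\ell(x)|^2|\ell'(y)|^2$ span $\cH$. This remains true if $(\ell,\ell')$ is confined to a nonempty open set, because the value of a linear functional on such a product is a real polynomial in $(\ell,\ell')$.

If $p\in\cB$ and $q$ is any real polynomial with $0\le q\le p$ on $T$, then comparing growth in $x$ and in $y$ shows that $q\in\cB$. These polynomials $q$ form a compact set. Likewise, the real polynomials $\gamma$ with $\gamma^2\le p$ are affine in $x$ and affine in $y$, and form a compact set.

\subsection{Tame sets and functions}\label{sec:tame}

The structure $\RR_{\mathrm{an},\exp}$ is the real field expanded by the exponential function and the restrictions of analytic functions to compact cubes. A set or map is \emph{tame} if it is definable in this structure with real parameters. Tame sets include the semialgebraic sets and are closed under Boolean operations, products and projections. We need two further facts.
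\begin{itemize}
\item If $S\subset\RR^d\times\RR^e$ is tame and projects onto $\RR^d$, then $S$ contains the graph of a tame map $\RR^d\to\RR^e$ (definable choice, \cite[Chapter 6]{vdD}).
\item A tame map $\RR^d\to\RR^e$ is real analytic on a dense open set. This follows from analytic cell decomposition \cite{vdDM}.
\end{itemize}
A reader interested only in semialgebraic cones may read ``semialgebraic'' for ``tame'' throughout.

\subsection{Rescaling analytic functions}

The space $\init(V)$ in the next proposition is the least space of de Boor and Ron \cite{dBR}.

\begin{proposition}\label{prop:rescale}
Let $V$ be a finite-dimensional space of real analytic functions on a ball around $0\in\RR^d$. There is a space $\init(V)$ of polynomials, of the same dimension as $V$, with the following property. If $f_\nu\in V$ and $t_\nu\to0^+$, and the functions $z\mapsto f_\nu(t_\nu z)$ are uniformly bounded on the unit ball, then a subsequence of them converges locally uniformly on $\RR^d$ to an element of $\init(V)$.
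\end{proposition}

\begin{proof}
Choose a basis $(\varphi_j)$ of $V$ adapted to the filtration by order of vanishing at $0$. Let $h_j$ be the lowest homogeneous part of $\varphi_j$, and let $d_j$ be its degree. The $h_j$ are linearly independent, and we let $\init(V)$ be their span. As $t\to0$, the functions $t^{-d_j}\varphi_j(tz)$ converge locally uniformly to $h_j(z)$. Their Gram matrix in $L^2$ of the unit ball therefore tends to a positive definite matrix. Hence the coefficients of $f_\nu(t_\nu z)$ in the basis $t_\nu^{-d_j}\varphi_j(t_\nu z)$ are bounded, and converge along a subsequence.
\end{proof}

\section{Conic lifts}\label{sec:lifts}

This section describes what a lift implies for the cone $\cP$. A space of polynomials is called \emph{graded} if it is spanned by homogeneous polynomials.

\begin{theorem}\label{thm:lifts}
Suppose that $\Sep(n,m)$ is representable over a collection $\cK$ as in Theorem~\ref{thm:main}. Then there are closed cones $C_1,\dots,C_r\subset\cB$ of nonnegative polynomials with $\cP\subset C_1+\dots+C_r$, such that each $C=C_i$ is of one of the following types.
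\begin{enumerate}
\item[(A)] $\dim\linspan C<n^2m^2$.
\item[(B)] There are a cone $\SEP(N,M)\in\cK$, subspaces $W,W'\subset T$, and graded spaces $E,E'$ of real polynomials on $W,W'$ respectively, both containing the constants, such that:
\begin{enumerate}
\item[(i)] $\codim W\le2M-2$, $\dim E\le2N-1$, $\codim W'\le2N-2$ and $\dim E'\le2M-1$;
\item[(ii)] every $q\in C$ is invariant under translation by $W\cap W'$;
\item[(iii)] if $W\cap W'=0$, then $E$ and $E'$ contain all linear forms on $W$ and $W'$ respectively;
\item[(iv)] every $q\in C$ is a sum of squares along $W$ with the entries of $h$ in $E$, and also along $W'$ with the entries of $h$ in $E'$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: factorization.} Take a lift \eqref{eq:lift} and put $K=K_1\times\dots\times K_J$. The smallest face $F$ of $K$ containing $K\cap L$ is a product of faces $F_j$ of the $K_j$, and $L$ meets the relative interior of $F$. Let $p\in\cP$ have matrix $A$. The affine function $w\mapsto\Tr[A\pi(w)]$ is nonnegative on $F\cap L$. Slater's condition holds in $\linspan F$, so conic duality gives a constant $\beta\ge0$ and linear functionals $B_j$, nonnegative on $F_j$, with
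\[
\Tr[A\pi(w)]=\beta+\sum_jB_j(w_j)\qquad(w\in K\cap L).
\]
We extend each $B_j$ linearly to $\linspan K_j$. For $z=(x,y)\in T$ put $\omega(z)=|\hat x|^2|\hat y|^2$. Choose a tame map $w:T\to K\cap L$ with $\pi(w(z))=\hat x\hat x^\dagger\otimes\hat y\hat y^\dagger/\omega(z)$. Then
\begin{equation}\label{eq:factor}
p(z)=\beta\,\omega(z)+\sum_jB_j\bigl(\omega(z)w_j(z)\bigr).
\end{equation}

If $K_j=\SEP(N,M)$, use Carath\'eodory's theorem and definable choice to write $\omega(z)w_j(z)$ as a sum of $N^2M^2$ terms $aa^\dagger\otimes bb^\dagger$, with $a\in\CC^N$ and $b\in\CC^M$ tame functions of $z$. Each term lies in $F_j$, since $F_j$ is a face. Choose an open ball $\Omega\subset T$ on which all the chosen maps are analytic, and discard the terms that vanish identically on $\Omega$. After shrinking $\Omega$ and renormalizing, each remaining term has the form
\[
\kappa(z)\,a(z)a(z)^\dagger\otimes b(z)b(z)^\dagger,
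\]
where $\kappa>0$, the maps $\kappa,a,b$ are analytic, and one coordinate of $a$ and one of $b$ are identically $1$.

We have thus found finitely many cones $\cF_i$ of nonnegative analytic functions on $\Omega$, each spanning a finite-dimensional space $V_i$, such that every $p\in\cP$ restricts to an element of $\sum_i\cF_i$. The first summand of \eqref{eq:factor} and the factors that are not separable cones give cones with $\dim V_i<n^2m^2$. We call these type (A). Every other cone, called type (B), has the form
\begin{equation}\label{eq:typeB}
\cF_i=\left\{\kappa\,B(aa^\dagger\otimes bb^\dagger):B\text{ linear and nonnegative on }F_j\right\}.
\end{equation}

\medskip\noindent\textbf{Step 2: choice of a base point.} Consider a cone of type (B). By shrinking $\Omega$ we may assume that the maps $a$, $b$ and $(a,b)$ have constant rank. Let $\alpha(z)\in\RR^{2N-1}$ list the constant coordinate $1$ of $a(z)$ and the real and imaginary parts of its other coordinates. For $k\ge0$, let $Z_k(z)$ be the space of $c\in\RR^{2N-1}$ such that the restriction of $c^\T\alpha$ to the fibre of $b$ through $z$ vanishes to order at least $k$ at $z$. In coordinates that straighten the fibres, $Z_k(z)$ is the kernel of a matrix of derivatives of $\alpha$, which depends analytically on $z$.

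We can arrange that all the $Z_k$ have constant dimension. Put $Z_\infty=\bigcap_kZ_k$. Choose $z_1\in\Omega$ minimizing $\dim Z_\infty$, and choose $k_1$ with $Z_{k_1}(z_1)=Z_\infty(z_1)$. By upper semicontinuity of $\dim Z_{k_1}$, we have $Z_{k_1}=Z_\infty$ near $z_1$. Inside this neighbourhood, pass to a ball on which $Z_0,\dots,Z_{k_1}$ have constant dimension.

Do the same with $a$ and $b$ exchanged, and for each cone of type (B) in turn. Since $\cP$ is translation invariant, we may translate all our functions and assume that the final ball $\Omega$ is centred at $0$.

\medskip\noindent\textbf{Step 3: the limit cones.} Let $C_i$ be the set of $q\in\cB$ that are locally uniform limits
\begin{equation}\label{eq:limit}
q(z)=\lim_{\nu\to\infty}f_\nu(t_\nu z),\qquad f_\nu\in\cF_i,\quad t_\nu\to0^+.
\end{equation}
This is a cone of nonnegative polynomials, and it is closed by a diagonal argument. By Proposition~\ref{prop:rescale} it lies in $\init(V_i)$. So $C_i$ satisfies (A) when $\cF_i$ is of type (A).

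Let $p\in\cP$ and $t>0$. Decomposing the polynomial $p(z/t)\in\cP$ gives $f_{i,t}\in\cF_i$ with $p(z)=\sum_if_{i,t}(tz)$ on $t^{-1}\Omega$. Every summand lies between $0$ and $p$. By Proposition~\ref{prop:rescale}, the summands converge to polynomials along a sequence $t\to0$. The limits lie between $0$ and $p$, hence in $\cB$. This proves $\cP\subset\sum_iC_i$.

\medskip\noindent\textbf{Step 4: properties (i)--(iii).} Fix a cone \eqref{eq:typeB}, and set
\[
W=\ker db(0),\qquad W'=\ker da(0).
\]
Their codimensions satisfy (i). If $\Psi$ is a local analytic diffeomorphism of $T$ with $\Psi(0)=0$ and $d\Psi(0)=I$, then $\Psi(tz)/t\to z$ locally uniformly. Replacing $f_\nu$ by $f_\nu\circ\Psi$ therefore does not change the limit \eqref{eq:limit}. Replacing $f_\nu$ by $f_\nu/\kappa$ only divides the limit by $\kappa(0)$, so we may assume $\kappa=1$. By the constant rank theorem, we can choose $\Psi$ so that $(a,b)\circ\Psi$ is constant in the directions $W\cap W'$. This proves (ii).

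By symmetry, it is enough to prove the remaining statements for $W$ and $E$. Choose instead $\Psi$ so that $b\circ\Psi$ is constant in the directions $W$, and absorb $\Psi$ into the notation. Thus $b(s+v)=b(s)$ for small $s\in W^\perp$ and $v\in W$.

By Step 2, the $Z_k(s)$ form a flag of analytic vector bundles near $s=0$. Choose an analytic frame $c_1(s),\dots,c_{2N-1}(s)$ of $\RR^{2N-1}$ adapted to this flag, numbered so that the $c_l$ with $l>e$ span $Z_\infty$. Put $\varphi_l(s,v)=c_l(s)^\T\alpha(s+v)$ and $\varphi=(\varphi_1,\dots,\varphi_e)$. The functions $\varphi_l$ with $l>e$ vanish identically, so
\begin{equation}\label{eq:Gamma}
\alpha(s+v)=\Gamma(s)\varphi(s,v)
\end{equation}
for an analytic matrix $\Gamma$. For $l\le e$, the order of vanishing $d_l$ of $\varphi_l(s,\cdot)$ at $v=0$ does not depend on $s$, and for each $s$ the lowest homogeneous parts of these $e$ functions are linearly independent. Let $h_l(v)$ be these parts at $s=0$. Every monomial in the Taylor series of $\varphi_l$ has degree at least $d_l$ in $v$. Therefore
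\begin{equation}\label{eq:philimit}
t^{-d_l}\varphi_l(ts,tv)\longrightarrow h_l(v)\qquad(t\to0)
\end{equation}
locally uniformly in $(s,v)$.

Let $E$ be the span of $h_1,\dots,h_e$. It is graded, has dimension at most $2N-1$, and contains the lowest homogeneous part of every nonzero function $v\mapsto c^\T\alpha(v)$. Since $1$ is a coordinate of $\alpha$, it contains the constants and all linear forms $v\mapsto c^\T d\alpha(0)v$. If $W\cap W'=0$, then $d\alpha(0)$ is injective on $W$, so these are all the linear forms on $W$. This proves (i) and (iii).

\medskip\noindent\textbf{Step 5: property (iv).} A function $f=B(aa^\dagger\otimes bb^\dagger)$ in $\cF_i$ can be written as
\[
f(s+v)=\alpha(s+v)^\T Q(s)\,\alpha(s+v).
\]
Here $Q(s)$ is the matrix of the real quadratic form $u\mapsto B(uu^\dagger\otimes b(s)b(s)^\dagger)$ on the vectors $u\in\CC^N$ whose distinguished coordinate is real. This form is nonnegative on the set of $u$ with $uu^\dagger\otimes b(s)b(s)^\dagger\in F_j$. That set is a linear subspace, because $F_j$ is a face and
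\[
(u+u')(u+u')^\dagger+(u-u')(u-u')^\dagger=2uu^\dagger+2u'u'^\dagger.
\]
Hence $Q(s)$ is nonnegative on the span of the vectors $\alpha(s+v)$ as $v$ varies. By \eqref{eq:Gamma} and the linear independence of the $\varphi_l(s,\cdot)$, this span is the range of $\Gamma(s)$. Thus
\[
f=\varphi^\T G_f(s)\varphi,\qquad G_f=\Gamma^\T Q\,\Gamma\succeq0.
\]
The entries of $G_f$ depend linearly on $B$, so they lie in a fixed finite-dimensional space of analytic functions of $s$.

Now let $q$ be a limit \eqref{eq:limit}. Put $D_\nu=\diag(t_\nu^{d_1},\dots,t_\nu^{d_e})$ and
\[
G_\nu(s)=D_\nu G_{f_\nu}(t_\nu s)D_\nu,\qquad\psi_\nu(s,v)=D_\nu^{-1}\varphi(t_\nu s,t_\nu v).
\]
Then $\psi_\nu^\T G_\nu\psi_\nu\to q$ locally uniformly. Integrating over $|v|\le1$ shows that $\Tr[G_\nu(s)S_\nu(s)]$ is uniformly bounded for $|s|\le1$ and large $\nu$, where $S_\nu(s)=\int_{|v|\le1}\psi_\nu\psi_\nu^\T\,dv$. By \eqref{eq:philimit}, $S_\nu(s)$ converges uniformly on $|s|\le1$ to the positive definite matrix $\int_{|v|\le1}hh^\T\,dv$. Since $G_\nu(s)\succeq0$, the matrices $G_\nu(s)$ are uniformly bounded for $|s|\le1$ and large $\nu$. By Proposition~\ref{prop:rescale}, applied to each entry, a subsequence converges locally uniformly to a polynomial matrix $G(s)\succeq0$. In the limit, $q(s+v)=h(v)^\T G(s)h(v)$.
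\end{proof}

\section{Proof of Theorem \ref{thm:tech}}\label{sec:prooftech}

We need two propositions. The first provides test polynomials in the two smallest cases. Suppose that a complex coordinate $x_*$ of $x$ and a complex coordinate $y_*$ of $y$ have been singled out. For $q\in\cB$, let $q^\tp$ be the part of $q$ that has degree two in $(\Re x_*,\Im x_*)$ and degree two in $(\Re y_*,\Im y_*)$. It involves no other variables.

\begin{proposition}\label{prop:rigid}
For $(n,m)=(3,3)$ and for $(n,m)=(4,2)$, there are $p\in\cP$ and coordinates $x_*,y_*$ with the following property. Every real polynomial $q$ with $0\le q\le p$ satisfies
\[
q^\tp=c(q)\,|x_*|^2|y_*|^2
\]
for a constant $c(q)\ge0$, and $c(p)=1$.
\end{proposition}

\begin{proof}
The case $(4,2)$ is treated in Appendix~\ref{sec:42}. For $(3,3)$ we use the Hermitian version of the biquadratic form of Choi and Lam \cite{CL},
\[
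p=\sum_{i=0}^2|x_iy_i|^2+\sum_{i=0}^2|x_iy_{i+1}|^2-2\sum_{i<j}\Re\bigl(x_iy_i\bar x_j\bar y_j\bigr),
\]
with indices modulo $3$ and $x_0=y_0=1$. Take $x_*=x_1$ and $y_*=y_2$, so that $p^\tp=|x_*|^2|y_*|^2$. To see that $p\ge0$, put $u_i=|x_iy_i|^{2/3}$. The second sum is at least $3u_0u_1u_2$ by the AM--GM inequality, and Schur's inequality gives
\[
\sum_iu_i^3+3u_0u_1u_2\ge\sum_{i<j}u_iu_j(u_i+u_j)\ge2\sum_{i<j}(u_iu_j)^{3/2}.
\]

Let $0\le q\le p$, and fix $\theta_1,\theta_2\in\CC$ of modulus one. For $\xi,\eta\in\RR^3$, substitute $x_j=\theta_j\xi_j/\xi_0$ and $y_j=\bar\theta_j\eta_j/\eta_0$, and multiply by $\xi_0^2\eta_0^2$. Then $p$ becomes the real biquadratic form
\[
P=\sum_i\xi_i^2\eta_i^2+\sum_i\xi_i^2\eta_{i+1}^2-2\sum_{i<j}\xi_i\eta_i\xi_j\eta_j,
\]
and $q$ becomes a biquadratic form between $0$ and $P$. Average the latter over the group generated by the sign changes $(\xi_i,\eta_i)\mapsto(-\xi_i,-\eta_i)$, which preserve $P$. This leaves the coefficients of the monomials $\xi_i^2\eta_j^2$ unchanged, and gives a form
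\[
Q=\sum_{i,j}a_{ij}\xi_i^2\eta_j^2+\sum_{i<j}b_{ij}\xi_i\eta_i\xi_j\eta_j,\qquad0\le Q\le P.
\]
Evaluating at pairs of coordinate vectors shows that $a_{i+1,i}=0$. So at $\xi_i=e^{t_i}$, $\eta_i=e^{-t_i}$, the value of $Q$ is a constant plus $\sum_ia_{i,i+1}e^{2(t_i-t_{i+1})}$. This function has a minimum at $t=0$, because $P$ vanishes there. Differentiating gives $a_{01}=a_{12}=a_{20}$.

The coefficient $a_{01}$ depends only on $\theta_1$, and $a_{20}$ depends only on $\theta_2$. Hence $a_{12}=q^\tp(\theta_1,\bar\theta_2)$ is a nonnegative constant independent of both. The claim follows by homogeneity.
\end{proof}

In the setting of Proposition~\ref{prop:rigid} we have
\begin{equation}\label{eq:nosquare}
c(\gamma^2)=0\quad\text{for every real polynomial $\gamma$ with $\gamma^2\le p$.}
\end{equation}
Indeed, $(\gamma^2)^\tp$ is the square of a real bilinear form on $\CC\times\CC$, and such a form vanishes at some pair of nonzero vectors.

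The second proposition extracts a single polynomial square from a sum of squares along a subspace.

\begin{proposition}\label{prop:square}
Let $q\in\cB$ be a sum of squares along $W$, and let $\xi\in W\cap X$ and $\eta\in W\cap Y$. Then there is a real polynomial $\gamma$ with $\gamma^2\le q$ and $\partial_\xi^2\partial_\eta^2(\gamma^2)=\partial_\xi^2\partial_\eta^2q$.
\end{proposition}

\begin{proof}
Write $q$ as in \eqref{eq:along}. For fixed $s$, put $u(v)=G(s)^{1/2}h(v)$, so that $|u|^2=q$. Since $q$ has degree at most two along $\xi$ and along $\eta$, we have $\partial_\xi^2u=\partial_\eta^2u=0$. It follows that $\partial_\xi^2\partial_\eta^2q=4|\partial_\xi\partial_\eta u|^2$. The left side is constant on $T$ because $\deg q\le4$. Call it $4\delta$.

If $\delta=0$, take $\gamma=0$. Otherwise take
\[
\gamma=\delta^{-1/2}(\partial_\xi\partial_\eta h)^\T Gh=\delta^{-1/2}\langle\partial_\xi\partial_\eta u,u\rangle.
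\]
The first expression shows that $\gamma$ is a polynomial on $T$. The second gives $\gamma^2\le q$ by the Cauchy--Schwarz inequality. It also gives $\partial_\xi^2\gamma=\partial_\eta^2\gamma=0$ and $\partial_\xi\partial_\eta\gamma=\delta^{1/2}$. Hence $\partial_\xi^2\partial_\eta^2(\gamma^2)=4\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
Call an index $i$ \emph{bad} if $C_i$ violates (b), and \emph{good} otherwise. For each bad $i$, choose a subspace $W_i$ of codimension less than $2m-2$ along which all elements of $C_i$ are sums of squares. Since $\dim X\ge\dim Y=2m-2$, there are nonzero vectors $\xi_i\in W_i\cap X$ and $\eta_i\in W_i\cap Y$.

Let $\ell,\ell'$ be nonconstant complex affine functions on $X,Y$ such that $\partial_{\xi_i}\ell\ne0$ and $\partial_{\eta_i}\ell'\ne0$ for all bad $i$. Such pairs are dense. We claim that
\begin{equation}\label{eq:claim}
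|\ell|^2|\ell'|^2\in C_i\quad\text{for some good }i.
\end{equation}
This implies the theorem. Indeed, the finitely many closed sets $\{(\ell,\ell'):|\ell|^2|\ell'|^2\in C_i\}$ with $i$ good then cover the space of all pairs, so one of them has nonempty interior.

To prove \eqref{eq:claim}, let $(n_0,m_0)=(4,2)$ if $n\ge4$, and $(n_0,m_0)=(3,3)$ in the remaining case $n=m=3$. Let $p$ be the polynomial of Proposition~\ref{prop:rigid} on $T_0=\CC^{n_0-1}\oplus\CC^{m_0-1}$. Choose a surjection $g:T\to T_0$, given by complex affine maps on the two summands, with $x_*\circ g=\ell$ and $y_*\circ g=\ell'$. For $\tau>0$, let $g_\tau$ be $g$ followed by multiplication of the coordinates $x_*$ and $y_*$ by $\tau$. If polynomials $q_\tau$ with $0\le q_\tau\le p$ converge to $q$ along a sequence $\tau\to\infty$, then along that sequence
\begin{equation}\label{eq:stretch}
\tau^{-4}\,q_\tau\circ g_\tau\longrightarrow q^\tp\circ g=c(q)\,|\ell|^2|\ell'|^2.
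\end{equation}

The polynomial $p\circ g_\tau$ lies in $\cP$, so it is a sum of elements of the $C_i$. Each summand is a polynomial that is bounded, hence constant, on every fibre of $g_\tau$. We therefore obtain polynomials $q_{i,\tau}\ge0$ on $T_0$ with
\[
p=\sum_iq_{i,\tau},\qquad q_{i,\tau}\circ g_\tau\in C_i.
\]
By compactness, there is a sequence $\tau\to\infty$ along which each $q_{i,\tau}$ converges to some $q_i$. Then $\sum_ic(q_i)=1$. By \eqref{eq:stretch} and the closedness of $C_i$, we have $c(q_i)|\ell|^2|\ell'|^2\in C_i$. It remains to show that $c(q_i)=0$ for bad $i$.

Fix a bad $i$ and put $D=\partial_{\xi_i}^2\partial_{\eta_i}^2$. Apply Proposition~\ref{prop:square} to $q_{i,\tau}\circ g_\tau$. The resulting polynomial is again constant on the fibres of $g_\tau$, so it equals $\gamma_\tau\circ g_\tau$, where
\[
\gamma_\tau^2\le q_{i,\tau}\le p,\qquad D(\gamma_\tau^2\circ g_\tau)=D(q_{i,\tau}\circ g_\tau).
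\]
Pass to a subsequence along which $\gamma_\tau$ converges to some $\gamma$. Divide the last identity by $\tau^4$ and use \eqref{eq:stretch} on both sides. Since $D(|\ell|^2|\ell'|^2)=4|\partial_{\xi_i}\ell|^2|\partial_{\eta_i}\ell'|^2\ne0$, we get $c(q_i)=c(\gamma^2)$. This is zero by \eqref{eq:nosquare}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

\textbf{Sufficiency.} Assume \eqref{eq:cond}. For a complex subspace $S\subset\CC^N\otimes\CC^M$, let $F_S$ be the set of elements of $\SEP(N,M)$ whose range lies in $S$. This is a linear section of $\SEP(N,M)$, and it is generated by the matrices $\psi\psi^\dagger$ with $\psi$ a product vector in $S$. If $N\ge n$, then $F_S=\SEP(n,m)$ for $S=\CC^n\otimes\CC^m$, and we only have to add the trace constraint.

Otherwise $N,M\ge m$ and $(N-m)+(M-m)\ge n-1$. The idea is to give both parties a copy of the vector in $\CC^m$ and to divide the coordinates of $\CC^n$ between them. Write $n-1=j+k$ with $0\le j\le N-m$ and $0\le k\le M-m$. Let $S$ consist of the tensors in
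\[
(\CC^m\oplus\CC^j)\otimes(\CC^m\oplus\CC^k)\subset\CC^N\otimes\CC^M
\]
whose component in $\CC^m\otimes\CC^m$ is symmetric. A tensor $y'\otimes y''$ is symmetric exactly when $y'$ and $y''$ are linearly dependent. So the product vectors in $S$ are the vectors
\[
\psi=(\sigma y,x')\otimes(\tau y,x''),\qquad\sigma,\tau\in\CC,\quad y\in\CC^m,\quad x'\in\CC^j,\quad x''\in\CC^k.
\]
For a linear form $\phi$ on $\CC^m$, define a linear map $R_\phi$ with values in $(\CC\oplus\CC^j\oplus\CC^k)\otimes\CC^m=\CC^n\otimes\CC^m$ by
\[
R_\phi\bigl((y',x')\otimes(y'',x'')\bigr)=\bigl(\phi(y')y'',\ x'\otimes y'',\ x''\otimes y'\bigr).
\]
Then $R_\phi\psi=(\sigma\tau\phi(y),\tau x',\sigma x'')\otimes y$ is a product vector.

Let $\phi$ range over the zero form and the $m$ coordinate forms. Every nonzero product vector $(x_0,u',u'')\otimes y$ then arises as some $R_\phi\psi$. If $x_0=0$, take $\phi=0$ and $\sigma=1$. If $x_0\ne0$, take $\phi$ with $\phi(y)\ne0$ and $\sigma=x_0/\phi(y)$. In both cases take $\tau=1$, $x'=u'$ and $x''=u''/\sigma$. It follows that
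\[
\SEP(n,m)=\sum_\phi R_\phi F_SR_\phi^\dagger.
\]
With the trace constraint, this represents $\Sep(n,m)$ by $m+1$ copies of $\SEP(N,M)$.

\bigskip\noindent\textbf{Necessity.} We first prove the estimate behind the threshold. Linear forms on $X$ or $Y$ are regarded as functions on $T$.

\begin{proposition}\label{prop:count}
Let $W\subset T$ be a subspace of dimension $k\ge2m$ that is not contained in $X$, and let $U$ be a space of real quadratic forms on $W$. Let $O,O'$ be nonempty open sets of complex linear forms on $X,Y$. Suppose that for all $\lambda\in O$ and $\mu\in O'$, the restriction of $|\lambda|^2|\mu|^2$ to $W$ is a sum of squares of elements of $U$. Then $\dim U\ge k-2$.
\end{proposition}

\begin{proof}
Put $W_0=W\cap X$ and $k_0=\dim W_0$, so that $k_0\ge k-(2m-2)\ge2$. Suppose that $|\lambda|^2|\mu|^2=\sum_jf_j^2$ on $W$, with $f_j\in U$. Each $f_j$ vanishes on $W_0$, because $\mu$ does. Evaluating at $v+tu$ and comparing coefficients of $t^2$ gives
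\begin{equation}\label{eq:polar}
\sum_j\bigl(\partial_uf_j(v)\bigr)^2=|\lambda(u)|^2|\mu(v)|^2\qquad(u\in W_0,\ v\in W).
\end{equation}

Choose a nonzero $u_0\in W_0$. If $k_0\ge3$, choose it in the kernel of some element of $O$. This is possible because that kernel has codimension at most two in $X$. Consider the linear map $\Delta:U\to W^*$ given by $\Delta f=\partial_{u_0}f$. Use \eqref{eq:polar} with $u=u_0$ and a form $\lambda\in O$ such that $\lambda(u_0)\ne0$. It shows that a vector $v\in W$ annihilated by the image of $\Delta$ satisfies $\mu(v)=0$ for all $\mu\in O'$, and so lies in $W_0$. Hence $\Delta$ has rank at least $k-k_0$. If $k_0=2$, we are done.

If $k_0\ge3$, fix $v_0\in W\setminus X$ and $\mu\in O'$ with $\mu(v_0)\ne0$. Consider the linear map $\ker\Delta\to W_0^*$ that sends $f$ to the form $u\mapsto\partial_uf(v_0)$. For $\lambda\in O$ with $\lambda(u_0)=0$, the corresponding $f_j$ lie in $\ker\Delta$ by \eqref{eq:polar}. By \eqref{eq:polar} again, a vector $u\in W_0$ annihilated by the image of our map satisfies $\lambda(u)=0$ for all these $\lambda$. These forms make up a nonempty open subset of the annihilator of $u_0$, so $u\in\CC u_0$. Therefore $\dim\ker\Delta\ge k_0-2$, and $\dim U\ge(k-k_0)+(k_0-2)=k-2$.
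\end{proof}

Suppose now that $\Sep(n,m)$ is representable over $\cK$. Take the cones given by Theorem~\ref{thm:lifts}, and let $C$ be the one selected by Theorem~\ref{thm:tech}. By property (a), the span of $C$ contains $\cH$, which has dimension $n^2m^2$. So $C$ is of type (B). Let $\SEP(N,M)$, $W,W'$ and $E,E'$ be the associated data.

By property (b), together with (i) and (iv), we have $2M-2\ge\codim W\ge2m-2$. Thus $M\ge m$. If $N\ge n$ there is nothing more to prove, so assume $M\le N<n$. We must show that $N+M\ge n+2m-1$.

The space $\cH$ contains the real and imaginary parts of all coordinates on $T$. By (ii), this forces $W\cap W'=0$. By (i),
\begin{equation}\label{eq:dims}
\dim W\ge2(n+m-1-M)\ge2m,\qquad\dim W'\ge2(n+m-1-N)\ge2m.
\end{equation}
If both $W$ and $W'$ lie in $X$, then $\dim W+\dim W'\le2(n-1)$. Together with \eqref{eq:dims}, this gives $N+M\ge n+2m-1$.

Next suppose that $W\not\subset X$, and put $k=\dim W$. By (a) and (iv) with $s=0$, the restriction of $|\ell|^2|\ell'|^2$ to $W$ is a sum of squares of elements of $E$, for an open set of pairs $(\ell,\ell')$. These elements have degree at most two, and their quadratic parts lie in $E$ because $E$ is graded. Taking parts of degree four, we see that Proposition~\ref{prop:count} applies to the space $U$ of quadratic forms in $E$. The space $E$ also contains the constants and, by (iii), all linear forms on $W$. Hence
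\[
2N-1\ge\dim E\ge1+k+(k-2).
\]
So $N\ge k\ge2(n+m-1-M)$, which gives
\[
N+M\ge n+2m-2+(n-M)\ge n+2m-1.
\]
If $W'\not\subset X$, the same argument applies with $W',E'$ in place of $W,E$ and with $N$ and $M$ exchanged, since $N<n$ as well. This completes the proof of Theorem~\ref{thm:main}.\qed

\appendix

\section{The case $\Sep(4,2)$}\label{sec:42}

We prove Proposition~\ref{prop:rigid} for $(n,m)=(4,2)$. Our polynomial is modelled on the tridiagonal positive map of Ha and Kye \cite{HK}, and the idea of reading off coefficients from its zeros comes from \cite[Appendix A]{Faw}. We have to control all nonnegative polynomials below $p$, and not only squares. For this reason we use an example with a circle symmetry.

For $x_1,x_2,x_3,y\in\CC$ and $x_0=1$, let
\[
p=(1+|y|^2)|x_0|^2+2|x_1|^2+|y|^2|x_2|^2+(2+|y|^2)|x_3|^2-2\Re\bigl[y(x_0\bar x_1+x_1\bar x_2+x_2\bar x_3)\bigr].
\]
Then $p\in\cH$. Take $x_*=x_3$ and $y_*=y$, so that $p^\tp=|x_3|^2|y|^2$. Write $y=r\zeta$ with $r>0$ and $|\zeta|=1$, and put
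\[
(u_0,u_1,u_2,u_3)=(r^2,\ r+r^3,\ 2+r^2,\ r).
\]
For every value of $x_0$ we have
\[
p=\sum_{j=0}^2r\,u_ju_{j+1}\left|\frac{\zeta x_j}{u_j}-\frac{x_{j+1}}{u_{j+1}}\right|^2.
\]
Indeed, the cross terms agree, and the coefficients of $|x_0|^2,\dots,|x_3|^2$ on the right are
\[
\frac{ru_1}{u_0}=1+r^2,\qquad\frac{r(u_0+u_2)}{u_1}=2,\qquad\frac{r(u_1+u_3)}{u_2}=r^2,\qquad\frac{ru_2}{u_3}=2+r^2.
\]
So $p\in\cP$, and the homogeneous version of $p$ vanishes at $x_j=u_j\zeta^j$ $(0\le j\le3)$. The coordinate $x_0=r^2$ of this zero is real.

Let $0\le q\le p$. Homogenize $q$ to a quadratic form in $(x_0,x_1,x_2,x_3)\in\RR\times\CC^3$, which preserves the inequalities. With the notation $x_{-j}=\bar x_j$, we can write uniquely
\[
q=\sum_{j,k=-3}^3Q_{jk}(y)\,x_jx_k,\qquad Q=a+b\,y+c\,\bar y+d\,|y|^2+e\,y^2+f\,\bar y^2,
\]
where $a,\dots,f$ are complex symmetric $7\times7$ matrices. Since $q$ is real, $Q_{-j,-k}(y)=\overline{Q_{jk}(y)}$. For fixed $y$, the nonnegative quadratic form $q$ vanishes at the zero found above, so its gradient vanishes there too:
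\[
\sum_{k=-3}^3Q_{jk}(r\zeta)\,u_{|k|}\,\zeta^k=0\qquad(-3\le j\le3).
\]
This holds for all $r>0$ and $|\zeta|=1$, so we may compare coefficients of powers of $\zeta$ and of $r$.
\begin{itemize}
\item At $\zeta^5$ we get $e_{j3}r^3=0$. Thus $e_{j3}=0$ for all $j$.
\item At $\zeta^4$ we get $b_{j3}r^2+e_{j2}r^2(2+r^2)=0$. Thus $b_{j3}=e_{j2}=0$ for all $j$.
\item At $\zeta^3$ we get
\[
(a_{j3}+d_{j3}r^2)\,r+b_{j2}\,r(2+r^2)+e_{j1}\,r^2(r+r^3)=0.
\]
Thus $e_{j1}=0$, $d_{j3}=-b_{j2}$ and $a_{j3}=2d_{j3}$ for all $j$. In particular $d_{33}=-b_{32}=-b_{23}=0$.
\item At $\zeta^1$, for $j=3$, we use $b_{30}=e_{3,-1}=0$ to get
\[
(a_{31}+d_{31}r^2)(r+r^3)+c_{32}\,r(2+r^2)+f_{33}\,r^3=0.
\]
The coefficient of $r^5$ gives $d_{31}=0$, and hence $a_{31}=2d_{31}=0$. The coefficient of $r$ then gives $c_{32}=0$, and that of $r^3$ gives $f_{33}=0$.
\end{itemize}
We have shown that $d_{33}=e_{33}=f_{33}=0$. So neither $Q_{33}$ nor its conjugate $Q_{-3,-3}$ has a part of degree two in $y$. The polynomial $Q_{-3,3}$ is real valued and $e_{-3,3}=0$, so also $f_{-3,3}=0$. Therefore
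\[
q^\tp=2d_{-3,3}\,|x_3|^2|y|^2.
\]
The constant $2d_{-3,3}$ is nonnegative because $q\ge0$.\qed

\end{document}
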